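# Optimal Error Certificates for Unmodified Models Trained on a Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Than and Phan (2025) proposed an error certificate for arbitrary trained models. Its leading term is governed by the collision probability $\sum_i p_i^2$ of a partition of the data space. The certificate is false as stated, but we show that its leading term is one case of an exact law.

Suppose that each cell is served by an arbitrary expert, and that a directed graph specifies whose data each expert may read. Assume a Poisson sample size and at least one expected sample per cell. For every graph, we determine up to absolute constants the minimax mean squared error of estimating the trained model's true error. The answer is a convex program over the *cliques* of the graph. Leave-one-out attains it, and the lower bound holds for all estimators. The error can tend to zero even when every prediction depends arbitrarily on half of the training set. For disjoint experts, we also find the optimal certificate at high confidence for a fixed sample size. For overlapping experts, we show that a logarithmic dependence on the confidence can be impossible.

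## 1 Introduction

A useful error certificate should concern the model that is deployed. Most non-vacuous bounds for neural networks concern a randomized or compressed substitute (Dziugaite and Roy, 2017; Zhou et al., 2019). Than and Phan (2025) proposed to avoid substitutes by fixing a partition into $K$ cells with masses $p_1,\dots,p_K$. They claim that, for any learning algorithm, the true error exceeds the training error by at most roughly

$$
\sqrt{\tfrac12\Big(\tfrac1n+\sum_i p_i^2\Big)\ln\tfrac1\delta}\;+\;\tilde O\big(\sqrt{K/n}\big).\tag{1}
$$

They balance the two terms at $n^{-1/4}$ and leave improvements open.

A model that memorizes its training set refutes this claim (Section 2.1). Partitions do carry information, however, when training respects them. Hard mixtures of experts train a separate network on each cluster (Gross et al., 2017; Gururangan et al., 2023). Local learning trains each predictor on a neighborhood (Bottou and Vapnik, 1992). The experts in such systems may be arbitrarily large and unstable. This leads to our question:

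**If we know only which data each expert may read, how accurately can the unmodified model be certified?**

Stability theory gives an upper bound in terms of the fraction of the data that a prediction can depend on. We show that the correct answer depends instead on groups of experts that all read one another's data. We make three contributions.

- *First*, we find the minimax mean squared error for every pattern of data sharing (Theorem 1). The lower bound holds for computationally unbounded estimators that know the algorithm and the cell masses.
- *Second*, we show that the $\sqrt{\ln(1/\delta)}$ dependence in (1) is attainable for all perfect sharing graphs. We then construct a graph on which no estimator attains it (Theorem 2).
- *Third*, for disjoint experts we repair (1) and determine how far it can be improved (Theorem 3). The second term can be deleted. For equal cells the first is necessary, and asymptotically its constant cannot be lowered.

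*Organization:* Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. Proofs are in Appendices A and B, and related work is in Appendix C.

## 2 Error bounds

*Notations:* The data space is split into fixed cells $\mathcal Z_1,\dots,\mathcal Z_K$ with masses $p_i=P(\mathcal Z_i)>0$. The loss $\ell$ takes values in $[0,1]$, and $F(P,h)=\mathbb E_{z\sim P}\,\ell(h,z)$. The training set $S$ is a multiset of i.i.d. draws from $P$, with $S_i=S\cap\mathcal Z_i$ and $n_i=|S_i|$. In the *fixed-size model*, $|S|=n\ge2$. In the *Poisson model*, $|S|$ is Poisson with mean $n$, so the $S_i$ are independent.

A *sharing graph* $G$ assigns to each cell $i$ a set $N(i)\subseteq[K]$ of cells that it *reads*. Put $s_i=1$ if $i\in N(i)$, and $s_i=0$ otherwise. A learner $A$ is *$G$-local* if, for $z\in\mathcal Z_i$, the loss $\ell(A(S),z)$ depends on $S$ only through $(S_j)_{j\in N(i)}$. Randomized learners are covered by conditioning on an independent seed.

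We abbreviate $F=F(P,A(S))$. An *estimator* is any function of $S$, possibly randomized. It may be designed with knowledge of $A$, $G$, $p$ and $n$. The leave-one-out estimator is

$$
\hat L=\frac1n\sum_{z\in S}\ell\big(A(S-z),z\big).
$$

### 2.1 The training error must be replaced

Let $x$ be uniform on $[0,1]$, let $y=+1$, and use $K=200$ equal intervals. Let $h$ predict $+1$ on the training inputs and $-1$ elsewhere. This learner is local with $N(i)=\{i\}$. Its training error is $0$ and its true error is $1$.

Take $n=1{,}281{,}167$, $\gamma=1.04$, $\delta_1=0.04$ and $\delta_2=0.01$ in Theorem 1 of Than and Phan. The hypotheses hold, and the two deviation terms are below $0.094$ and $0.105$. The theorem therefore asserts $F<0.2$ with probability $0.95$. The faulty step in its proof treats the samples in each cell as i.i.d. after conditioning on the trained model.

### 2.2 General bound

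A *clique* is a set of cells in which any two distinct cells read each other. Singletons are cliques. Define

$$
c_i^2=\frac{p_i}{n}+s_ip_i^2,\qquad
\kappa=\min\Big\{\sum_{i=1}^K\frac{c_i^2}{w_i}\;:\;w_i>0,\ \ \sum_{i\in C}w_i\le1\text{ for every clique }C\Big\}.\tag{2}
$$

**Theorem 1.** *Let $G$ be any sharing graph.*

*(a) In the Poisson model, every $G$-local learner and every $P$ satisfy*
$$\mathbb E(\hat L-F)^2\le\kappa .$$

*(b) Suppose that $np_i\ge1$ for all $i$. In either sampling model, there is a $G$-local learner for binary classification such that, for every estimator $\hat F$, some $P$ with cell masses $p$ satisfies*
$$\mathbb E(\hat F-F)^2\ge\kappa/800 .$$

The theorem has several consequences.

- *The collision term.* For $N(i)=\{i\}$ we have $n^2\kappa=\sum_i np_i(1+np_i)$. This is the quantity $u$ of Than and Phan at $\gamma=1$.
- *A single model.* If every cell reads every cell, then $\kappa\ge1$. Thus no partition yields a vanishing error for all learners.
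- *Beyond stability.* The classical leave-one-out bound is $O(1/n+\beta)$, where $\beta$ is the hypothesis stability (Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002). Among $G$-local learners, the worst $\beta$ is the edge density $\sum_i\sum_{j\in N(i)}p_ip_j$. It is attained when each expert's loss is the parity of the number of points it reads. This density can be about $1/2$ while $\kappa=O(1/K)$.
- *Cost.* Each term of $\hat L$ retrains one copy of one expert. Keeping each term with probability $1/(n\kappa)$ and reweighting adds at most $\kappa$ to the mean squared error. So $1/\kappa$ retrainings suffice in expectation, and the deployed model is unchanged.

*Proof sketch.* The error contributed by cell $i$ has mean zero in $S_i$ and depends only on cell $i$ and the cells it reads. In an orthogonal decomposition over cells, two such errors can therefore share a component only if the cells read each other. This gives (a).

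For (b), we attach secret signs to the cliques. The training set holds one share too few to reveal them, and a test point supplies the missing share. The multipliers of (2) tell each expert how to combine its secrets.

### 2.3 High-confidence bounds

Call a set of cells *acyclic* if it induces no directed cycle other than loops. Define $\kappa^*$ as in (2), with $w$ now ranging over the positive vectors in the convex hull of indicators of acyclic sets. An acyclic set meets a clique at most once, so $\kappa^*\ge\kappa$.

If reading is symmetric, the acyclic sets are the independent sets. For a perfect graph, their convex hull is cut out by nonnegativity and the clique inequalities (Chvátal, 1975). Hence $\kappa^*=\kappa$ for perfect graphs, which include interval graphs and bipartite graphs.

**Theorem 2.** *(a) In the Poisson model, every $G$-local learner satisfies, with probability at least $1-\delta$,*
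$$F\le\hat L+2\sqrt{\kappa^*\ln(1/\delta)} .$$

*(b) Let $r\ge1$ and $n\ge K=3^r$. There is a graph on $K$ equal cells with $\kappa\le2(2/3)^r$ for which the following holds in either sampling model. For some $G$-local learner and every estimator $\hat F$, some $P$ with these masses satisfies*
$$\Pr\big(|\hat F-F|>1/3\big)\ge\tfrac15(2n+1)^{-r^2-1}.$$

At $n=K$, part (b) has $\kappa\le 2n^{-0.36}$, while a constant error occurs with probability $e^{-O(\log^3n)}$. No bound of the form $\kappa^{c}\,\mathrm{polylog}(1/\delta)$, with $c>0$, can therefore hold for all graphs.

### 2.4 Computable bound for disjoint experts

Define
$$\Phi(p,t)=\max\Big\{\sum_ia_ip_i:\ a\in[0,1]^K,\ \|a\|_2\le t\Big\}\le t\|p\|_2 .$$

**Theorem 3.** *There are absolute constants $C_1,c_1,\delta_0>0$ such that the following holds in the fixed-size model. Let $N(i)=\{i\}$ for all $i$, let $\delta\le\delta_0$, and put $t=\sqrt{\ln(1/\delta)}$.*

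*(a) For every local learner and every $P$, each of the following holds with probability at least $1-\delta$:*
$$
|\hat L-F|\le C_1\Big(\Phi(p,t)+\frac t{\sqrt n}\Big),\qquad
|\hat L-F|\le C_1\sqrt{\sum_i\Big(\frac{n_i}n\Big)^2\ln\frac1\delta}.
$$

*(b) For every $p$, there is a local learner with zero training error such that every estimator satisfies $\Pr\big(|\hat F-F|>c_1\Phi(p,t)\big)>\delta$ for some $P$ with masses $p$.*

Since $\Phi(p,t)\ge\min(1,t/\sqrt K)$ and $|\hat L-F|\le1$, the two parts match whenever $K\le n$.

**Remark (Convergence rate).** For equal cells and fixed confidence, the optimal radius has order $K^{-1/2}$ all the way to $K=n$. There is no barrier at $n^{-1/4}$.

The proof of (b) also shows that no radius can be smaller than the upper $\delta$-quantile of $\frac12\sum_ip_ib_i$, for independent uniform signs $b_i$. For equal cells, as $K\to\infty$ and then $\delta\to0$, this quantile is $(1+o(1))\sqrt{\ln(1/\delta)/(2K)}$. That is the constant in (1).

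## 3 Examples

Take $K\le n$ equal cells, and let $\omega$ be the largest clique size. The choice $w_i=1/\omega$ is feasible in (2). By convexity, it is optimal for vertex-transitive graphs.

| Cells read by expert $i$ | Edge density | $\kappa$ |
|---|---|---|
| All cells | $1$ | $1+K/n$ |
| Its own cell | $1/K$ | $1/K+1/n$ |
| Its own and its out-neighbors in any tournament | $\approx1/2$ | $1/K+1/n$ |
| Its own and its neighbors in a random graph $G(K,1/2)$ | $\approx1/2$ | $O(\log K/K)$ with high probability |
| Hash codes in $\{0,1\}^d$ within distance $d/2$, where $4\mid d$ | $\ge1/2$ | $\le2e^{-d/8}$ |
| All cells except its own | $1-1/K$ | $K/n$ |

The fifth row uses Kleitman's (1966) theorem that a subset of $\{0,1\}^d$ of diameter at most $d/2$ has at most $\sum_{l\le d/4}\binom dl$ points.

In the last four rows, hypothesis stability gives only a constant bound, while Theorem 1 identifies the minimax rate.

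## 4 Conclusion and Discussion

The collision probability of a partition measures the cost of certifying experts that are trained separately on its cells. When experts share data, the cost is given by the clique program (2). Reading that goes in only one direction is free.

The results have three limitations. The hard learners are artificial, so a particular algorithm may admit a better certificate. The lower bounds give the estimator the cell masses, but no further samples, labeled or unlabeled. Finally, the upper bounds for general graphs use the Poisson model.

The last restriction can sometimes be lifted. Suppose that the cells split into $g$ groups, and that each group together with the cells it reads has mass at most $1-\eta$. Applying Lemma 2 to each group then gives Theorem 1(a) for fixed size, with an extra factor $eg/\sqrt\eta$. We do not know whether a constant factor suffices for all graphs.

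## References

- M. Bazinet, V. Zantedeschi, P. Germain. Bound to disagree: Generalization bounds via certifiable surrogates. arXiv:2602.23128, 2026.
- A. Blum, A. Kalai, J. Langford. Beating the hold-out. *COLT*, 1999.
- L. Bottou, V. Vapnik. Local learning algorithms. *Neural Computation*, 1992.
- O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- V. Chvátal. On certain polytopes associated with graphs. *J. Combin. Theory B*, 1975.
- I. Csiszár, J. Körner, L. Lovász, K. Marton, G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 1990.
- L. Devroye, T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inf. Theory*, 1979.
- G. K. Dziugaite, D. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*, 2017.
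- B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.
- M. Gastpar, I. Nachum, J. Shafer, T. Weinberger. Fantastic generalization measures are nowhere to be found. arXiv:2309.13658, 2023.
- M. Gastpar, I. Nachum, J. Shafer, T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.
- S. Gross, M. Ranzato, A. Szlam. Hard mixtures of experts for large scale weakly supervised vision. *CVPR*, 2017.
- S. Gururangan et al. Scaling expert language models with unsupervised domain discovery. arXiv:2303.14177, 2023.
- S. Janson. Large deviations for sums of partly dependent random variables. *Random Struct. Algorithms*, 2004.
- V. Kaibel, S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.*, 2015.
- D. Kleitman. On a combinatorial conjecture of Erdős. *J. Combin. Theory*, 1966.
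- G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.
- Y. Luo, R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.
- S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.
- I. Nachum, R. Urbanke, T. Weinberger. The structure of cross-validation error. arXiv:2511.03554, 2025.
- W. Rogers, T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*, 1978.
- A. Shamir. How to share a secret. *Comm. ACM*, 1979.
- K. Than, D. Phan. Non-vacuous generalization bounds for deep neural networks without any modification to the trained models. arXiv:2503.07325, 2025.
- R. de Wolf. Nondeterministic quantum query and communication complexities. *SIAM J. Comput.*, 2003.
- W. Zhou et al. Non-vacuous generalization bounds at the ImageNet scale. *ICLR*, 2019.

## A Proofs for main results

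Write $\varphi(z,S)=\ell(A(S),z)$ and
$$
D_i=\sum_{z\in S_i}\varphi(z,S-z)-n\int_{\mathcal Z_i}\varphi(z,S)\,dP(z).
$$
Then $n(\hat L-F)=\sum_iD_i$, and $D_i$ depends only on the cells in $N(i)\cup\{i\}$. The lower bounds use the construction in Appendix B.2.

### A.1 Proof of Theorem 1(a)

Let $\mathbb E_j$ integrate out $S_j$. The $S_j$ are independent, so these operators are commuting orthogonal projections. For $T\subseteq[K]$, put
$$D_{i,T}=\prod_{j\in T}(1-\mathbb E_j)\prod_{j\notin T}\mathbb E_j\;D_i .$$
Then $D_i=\sum_TD_{i,T}$, and components with different $T$ are orthogonal.

Lemma 1 gives $\mathbb E_iD_i=0$, so $D_{i,T}=0$ unless $i\in T$. By locality, $D_{i,T}=0$ unless $T\subseteq N(i)\cup\{i\}$. Let $C_T$ be the set of $i$ that satisfy both conditions. Any two distinct members of $C_T$ read each other, so $C_T$ is a clique.

For feasible $w$, Cauchy–Schwarz and Lemma 1 give
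$$
\mathbb E\Big(\sum_iD_i\Big)^2=\sum_T\mathbb E\Big(\sum_{i\in C_T}D_{i,T}\Big)^2
\le\sum_T\sum_{i\in C_T}\frac{\mathbb ED_{i,T}^2}{w_i}
=\sum_i\frac{\mathbb ED_i^2}{w_i}\le n^2\sum_i\frac{c_i^2}{w_i}.
$$
Minimizing over $w$ proves the claim. The same argument applies to the sum over any subset of the cells. ∎

### A.2 Proof of Theorem 1(b)

**Step 1: dual weights.** Let $w$ attain the minimum in (2). The constraints are linear, so there are multipliers $\lambda_C\ge0$ with
$$\frac{c_i^2}{w_i^2}=\sum_{C\ni i}\lambda_C,\qquad \lambda_C>0\ \Rightarrow\ \sum_{i\in C}w_i=1 .$$
For $i\in C$, set $f_i(C)=\sqrt{\lambda_C}\,w_i/c_i$. Then
$$
\sum_{C\ni i}f_i(C)^2=1,\qquad \sum_{i\in C}c_if_i(C)=\sqrt{\lambda_C},\qquad
\sum_C\lambda_C=\sum_iw_i\sum_{C\ni i}\lambda_C=\kappa .
$$

**Step 2: atoms and buckets.** Split cell $i$ into $k_i$ *atoms* of equal mass, where $k_i=1$ if $s_i=1$ and $k_i=\lceil np_i\rceil$ otherwise. An atom $v$ of cell $i$ has mass $\mu_v=p_i/k_i$. Since $np_i\ge1$, we have $p_i^2/k_i\ge c_i^2/2$ in both cases.

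A *bucket* $B$ consists of a clique $C$ and one atom from each of its cells. The clique $C$ has $M_C=\prod_{i\in C}k_i$ buckets. For the atom $v\in B$ that lies in cell $i$, put
$$g_v(B)=f_i(C)\sqrt{k_i/M_C}.$$
This atom belongs to $M_C/k_i$ buckets of $C$. By Step 1,
$$
\sum_{B\ni v}g_v(B)^2=1,\qquad
\sum_B\Big(\sum_{v\in B}\mu_vg_v(B)\Big)^2=\sum_C\Big(\sum_{i\in C}\frac{p_i}{\sqrt{k_i}}f_i(C)\Big)^2\ge\frac\kappa2.\tag{3}
$$

**Step 3: the learner.** For each bucket $B$ and each $m\in\{0,\dots,Q\}$, create a lock with threshold $m$ and its own secret $b_{B,m}$. Points in the atoms of $B$ carry one share of this lock, and other points carry none.

Consider a fresh test point in atom $v$ of cell $i$. For each $B\ni v$, let $m_v(B)$ count the training points in $B$ that expert $i$ reads. Their shares and the test point's share determine $b_{B,m_v(B)}$. The expert uses the test point's coin to predict the wrong label with probability
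$$\frac12+\frac12\sin\Big(\sum_{B\ni v}g_v(B)\,b_{B,m_v(B)}\Big).$$
This learner is $G$-local.

**Step 4: the posterior variance.** Suppose that the tags in $S$ are distinct. Let $n_B$ count all training points in $B$, and write $b_B=b_{B,n_B}$. For an atom $v$ of cell $i$, let $I_v=1$ if $s_i=1$ or if $v$ contains no training point. Otherwise let $I_v=0$.

If $I_v=1$, then $m_v(B)=n_B$ for every $B\ni v$. If $I_v=0$, then $m_v(B)<n_B$ for every $B\ni v$. Therefore
$$
F=F_0+\frac12\sum_vI_v\rho_v\mu_v\sin\Big(\sum_{B\ni v}g_v(B)b_B\Big).
$$
Here $\rho_v\ge1-|S|/Q$ is the probability that a test point in $v$ is fresh. The term $F_0$ is determined by $S$ and the secrets $b_{B,m}$ with $m<n_B$.

Condition on $S$ and those secrets. By Lemma 3, the $b_B$ are independent uniform signs. We have $\sin g\ge5g/6$ on $[0,1]$ and $\cos g\ge1-g^2/2$. So (3) gives, for $B\ni v$,
$$
\mathbb E\Big[b_B\sin\sum_{B'\ni v}g_v(B')b_{B'}\Big]=\sin g_v(B)\prod_{B'\ni v,\,B'\ne B}\cos g_v(B')\ge\frac5{12}\,g_v(B).
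$$
By Bessel's inequality, the conditional variance of $F$ is at least
$$
\Big(\frac5{24}\Big)^2\Big(1-\frac{|S|}Q\Big)^2\sum_B\Big(\sum_{v\in B}I_v\mu_vg_v(B)\Big)^2 .
$$
This also bounds the conditional mean squared error of any estimator from below.

The last sum is bounded, and its law does not depend on $Q$. If $s_i=0$, then $\mu_v\le1/n$, so $\mathbb EI_v\ge1/4$ in both sampling models. By Jensen's inequality and (3), the sum has expectation at least $\kappa/32$.

As $Q\to\infty$, the tags are distinct with probability tending to one, and $|S|/Q\to0$ in probability. Since $(5/24)^2/32>1/800$, a large finite $Q$ makes the mean squared error, averaged over the random $P$, at least $\kappa/800$. Some $P$ attains at least this average. ∎

### A.3 Proof of Theorem 2

**(a)** Let $w=\sum_I\theta_I\mathbf 1_I$ attain $\kappa^*$, where $\theta$ is a probability vector on nonempty acyclic sets. Put
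$$X_I=\sum_{i\in I}\frac{D_i}{w_i},\qquad \sigma_I^2=\sum_{i\in I}\frac{c_i^2}{w_i^2},\qquad \sigma=\sum_I\theta_I\sigma_I .$$
Then $\sum_iD_i=\sum_I\theta_IX_I$ and $\sigma^2\le\sum_I\theta_I\sigma_I^2=\kappa^*$.

An acyclic set contains a cell that no other member reads. Integrate out that cell using Lemma 1, and repeat. This gives $\mathbb Ee^{-\lambda X_I}\le e^{\lambda^2n^2\sigma_I^2}$ for $\lambda\ge0$. By convexity,
$$
\mathbb Ee^{-\lambda\sum_iD_i}\le\sum_I\frac{\theta_I\sigma_I}\sigma\,\mathbb Ee^{-\lambda\sigma X_I/\sigma_I}\le e^{\lambda^2n^2\kappa^*}.
$$
Chernoff's bound yields $\Pr(F-\hat L>\varepsilon)\le e^{-\varepsilon^2/(4\kappa^*)}$.

**(b)** Index the cells by the $3^r$ pairs $(U_i,V_i)$ of disjoint subsets of $[r]$. Put
$$H_{ij}=(1-|U_i\cap V_j|)^2,\qquad N(i)=\{j:H_{ij}>0\}.$$
Note that $H_{ii}=1$. By Lemma 4(ii), every clique has at most $2^r$ cells. The choice $w_i=2^{-r}$ gives $\kappa\le2(2/3)^r$.

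Expanding the square shows that the vector $\big(\sum_jH_{ij}n_j\big)_{i\in[K]}$ is determined by the counts
$$\sum_{j:\,R\subseteq V_j}n_j,\qquad R\subseteq[r],\ |R|\le2 .$$
There are at most $r^2+1$ such counts, and $\Pr(|S|\le2n)\ge1/2$. So for some fixed integers $m_1,\dots,m_K$, the event
$$\mathcal E=\Big\{|S|\le2n\text{ and }\sum_jH_{ij}n_j=m_i\text{ for all }i\Big\}$$
has probability at least $\frac12(2n+1)^{-r^2-1}$.

Take the cells as atoms, and create $K$ locks with the *same* secret $b$. Lock $i$ has threshold $m_i$, and a point in cell $j$ carries $H_{ij}$ of its shares. Expert $i$ thus reads every share of lock $i$ in $S$. If there are exactly $m_i$ of them, it recovers $b$ at each fresh test point and predicts $b$. Otherwise it predicts $+1$.

Choose $Q>6n$ so large that, given $\mathcal E$, the tags are distinct with probability at least $4/5$. When both events occur, all locks are closed, so $b$ is uniform given $S$. The risk is $0$ if $b=+1$ and exceeds $2/3$ if $b=-1$. Any estimate is then wrong by more than $1/3$ with conditional probability at least $1/2$. Multiplying the three probabilities proves the claim. ∎

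### A.4 Proof of Theorem 3

**(a)** Put $L=\ln(20/\delta)$. We have $|\hat L-F|\le1$, and $\Phi(p,t)\ge\max_ip_i$ for $t\ge1$. So we may assume that $L\le n$ and $\max_ip_i\le2/3$.

The cells then split into two groups, each of mass at most $2/3$. To form one group, take a single cell of mass at least $1/3$ if there is one. Otherwise add cells until their mass reaches $1/3$.

We first work in the Poisson model. There the $D_i$ are independent and centered, and $|D_i|\le np_i+|n_i-np_i|$. Symmetrization gives $\mathbb Ee^{\lambda D_i}\le\mathbb E\cosh(2\lambda D_i)$. Also $\cosh(a+b)\le\cosh(2a)\cosh(2b)$. For $|\lambda|\le1/4$, the Poisson moment generating function now gives
$$
\mathbb Ee^{\lambda D_i}\le\cosh(4\lambda np_i)\,\mathbb E\cosh\big(4\lambda(n_i-np_i)\big)\le\cosh(4\lambda np_i)\,e^{16\lambda^2np_i}.
$$

By Lemma 4(i), write $p=p'+p''$ with $\|p'\|_1+t\|p''\|_2=\Phi(p,t)$. Put $V=n^2\|p''\|_2^2+2n$. Since $\cosh(a+b)\le e^{|a|+b^2/2}$, each group $J$ satisfies
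$$\ln\mathbb Ee^{\lambda\sum_{i\in J}D_i}\le4|\lambda|n\|p'\|_1+8\lambda^2V .$$
Taking $|\lambda|=\sqrt{L/(8V)}\le1/4$ gives
$$\Pr\Big(\Big|\sum_{i\in J}D_i\Big|>4n\|p'\|_1+2\sqrt{8VL}\Big)\le\frac\delta{10}.$$
This event depends only on the cells of $J$. By Lemma 2, its probability in the fixed-size model is at most $e\sqrt3\,\delta/10<\delta/2$. Adding the two groups proves the first inequality.

For the second, put $\hat p_i=n_i/n$, and let $a$ attain $\Phi(p,t)$. By Hoeffding's inequality, with probability at least $1-\delta$,
$$\Phi(p,t)\le\langle a,\hat p\rangle+t/\sqrt n\le t\|\hat p\|_2+t/\sqrt n .$$
The counts are integers, so $\|\hat p\|_2\ge1/\sqrt n$. Combine this with the first inequality, replace $\delta$ by $\delta/2$, and enlarge $C_1$.

**(b)** Take the cells as atoms. For each cell $i$ and each $m\in\{0,\dots,n\}$, create a lock with threshold $m$ and its own secret $b_{i,m}$. Points of cell $i$ carry one share, and other points carry none. At a fresh test point, expert $i$ recovers $b_i=b_{i,n_i}$ and predicts $-b_i$. Training points are not fresh, so the training error is zero.

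The tags are distinct with probability at least $1-n^2/Q$. In that case the $b_i$ are independent uniform signs given $S$, and $F$ is within $n/Q$ of $\frac12+\frac12\sum_ip_ib_i$. The latter variable is symmetric about $1/2$. So every estimator satisfies, on average over $P$,
$$
\Pr\big(|\hat F-F|>\varepsilon-n/Q\big)\ge\Big(1-\frac{n^2}Q\Big)\Pr\Big(\frac12\sum_ip_ib_i>\varepsilon\Big).
$$
Apply Lemma 4(i) at $t'=t/\sqrt{2c_0}$, noting that $\Phi(p,t')\ge\Phi(p,t)/\sqrt{2c_0}$. For $\varepsilon=\Phi(p,t')/(2c_0)$, the last probability is at least $\sqrt\delta/c_0$. This exceeds $2\delta$ when $\delta_0$ is small. Taking $Q$ large completes the proof. ∎

## B Supporting theorems and lemmas

### B.1 Poisson samples

**Lemma 1.** *In the Poisson model, for every value of the other cells and every $\lambda\ge0$,*
$$\mathbb E_iD_i=0,\qquad \mathbb E_iD_i^2\le n^2c_i^2,\qquad \mathbb E_ie^{-\lambda D_i}\le e^{\lambda^2n^2c_i^2}.$$

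*Proof.* Let $\nu$ be $nP$ restricted to $\mathcal Z_i$. The Mecke equation (Last and Penrose, 2017, Chapter 4) states that, for nonnegative $\psi$,
$$\mathbb E_i\sum_{z\in S_i}\psi(z,S-z)=\mathbb E_i\int\psi(z,S)\,d\nu(z).$$
The first claim follows.

Write $D_i=X-Y$, where $X$ is the sum and $Y$ is the integral. Applying the equation once or twice gives, with all integrals taken against $\nu$,
$$
\mathbb E_iX^2=\mathbb E_i\!\int\varphi(z,S)^2+\mathbb E_i\!\iint\varphi(z,S+z')\varphi(z',S+z),
$$
$$
\mathbb E_iXY=\mathbb E_i\!\iint\varphi(z,S)\varphi(z',S+z).
$$
Hence
$$
\mathbb E_iD_i^2=\mathbb E_i\!\int\varphi(z,S)^2+\mathbb E_i\!\iint\big[\varphi(z,S+z')-\varphi(z,S)\big]\big[\varphi(z',S+z)-\varphi(z',S)\big].
$$
The first term is at most $np_i$. The second is at most $(np_i)^2$, and it vanishes if $s_i=0$. This proves the second claim.

For the third, suppose first that $s_i=1$. The variable $R=D_i+np_i$ is nonnegative, has mean $np_i$, and has second moment at most $2n^2c_i^2$. Using $e^{-\lambda R}\le1-\lambda R+\lambda^2R^2/2$ gives
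$$\mathbb E_ie^{-\lambda R}\le\exp(-\lambda np_i+\lambda^2n^2c_i^2),$$
as required. If $s_i=0$, then $\varphi(\cdot,S)$ does not depend on $S_i$ within cell $i$. The Laplace functional of the Poisson process gives
$$\ln\mathbb E_ie^{-\lambda D_i}=\int(e^{-\lambda\varphi}-1+\lambda\varphi)\,d\nu\le\lambda^2np_i/2 .\qquad∎$$

**Lemma 2.** *Let a set $J$ of cells have mass $p(J)\le1-\eta$. The law of $(S_i)_{i\in J}$ in the fixed-size model has density at most $e/\sqrt\eta$ with respect to its law in the Poisson model.*

*Proof.* At a configuration of $k$ points, the density is
$$\frac{\Pr\big(\mathrm{Poi}(n(1-p(J)))=n-k\big)}{\Pr\big(\mathrm{Poi}(n)=n\big)} .$$
A Poisson variable with mean $m$ has no atom larger than $m^{-1/2}$, so the numerator is at most $(n\eta)^{-1/2}$. By Stirling's bound, the denominator is at least $1/(e\sqrt n)$. ∎

### B.2 Secret sharing among i.i.d. samples

Fix atoms $v$ with masses $\mu_v$ that refine the cells. A *lock* has an integer threshold $m\ge0$, share counts $a_v\in\{0,\dots,W\}$, and a secret $b\in\{\pm1\}$. Several locks may have the same secret. Distinct secrets are independent and uniform.

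Fix an integer $Q$ and an odd prime $q>QW$. For each lock, draw a polynomial $\pi$ over $\mathbb F_q$ of degree at most $m$ with $\pi(0)=b$. All nonconstant coefficients are independent and uniform.

The polynomials define a distribution $P$. To sample from it, independently draw an atom $v\sim\mu$, a uniform *tag* $\alpha\in\{0,\dots,Q-1\}$, and a uniform *coin* in $[0,1]$. The input lists these three values and, for each lock, the *shares*
$$\pi(\alpha W+1),\dots,\pi(\alpha W+a_v).$$
The label is $+1$, and the loss is the 0–1 loss. Every such $P$ has the prescribed cell masses.

A test point is *fresh* for an expert if its tag and the tags of the training points that the expert reads are all distinct. Our experts predict $+1$ at points that are not fresh, and on inputs that no such $P$ can generate. A lock is *closed* if $S$ carries at most $m$ of its shares.

**Lemma 3.** *Points with distinct tags that carry $m+1$ shares of a lock determine its secret. Given a training set with distinct tags, the secrets used only by closed locks are independent uniform signs, independent of the remaining secrets.*

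*Proof.* Distinct tags give distinct nonzero evaluation points, so the first claim is polynomial interpolation.

For the second, condition on the atoms, tags and coins of $S$. These are independent of the polynomials, and they determine which locks are closed. Consider a closed lock with $k\le m$ shares in $S$. The linear map from its nonconstant coefficients to these shares is onto, by the Vandermonde determinant. The shares are therefore uniform on $\mathbb F_q^k$ for either value of the secret. The likelihood of $S$ factors over the locks, so it does not involve any secret used only by closed locks. ∎

### B.3 Two known results

**Lemma 4.** *(i) (Montgomery-Smith, 1990.) For a nonnegative vector $p\ne0$ and $t>0$,*
$$\Phi(p,t)=\min\{\|p'\|_1+t\|p''\|_2:\ p=p'+p''\}.$$
*There is an absolute constant $c_0\ge1$ such that independent uniform signs $b_i$ satisfy*
$$\Pr\Big(\sum_ip_ib_i>\Phi(p,t)/c_0\Big)\ge e^{-c_0t^2}/c_0 .$$

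*(ii) (Kaibel and Weltge, 2015.) Let $\mathcal R$ be a family of pairs of disjoint subsets of $[r]$. If $|U\cap V'|\ne1$ for all $(U,V),(U',V')\in\mathcal R$, then $|\mathcal R|\le2^r$.*

## C Related work

**Certificates for unmodified models.** The partition framework and its collision term are due to Than and Phan (2025). Bazinet et al. (2026) report that their bound is vacuous in experiments. They certify a model instead through its disagreement with a surrogate on unlabeled data.

**Stability and cross-validation.** Rogers and Wagner (1978) and Devroye and Wagner (1979) bounded the leave-one-out error of local and stable rules. For disjoint cells, their method already gives the order of Theorem 1(a). What is new here is the dependence on cliques and the matching lower bound.

Blum et al. (1999) analyze progressive and $k$-fold validation, which resemble our acyclic and complete graphs without loops. Nachum et al. (2025) construct learners on which $k$-fold cross-validation has mean squared error $\Omega(k/n)$. The preprint *How Wrong Can the Standard Error of Cross-Validation Be?* (arXiv:2612.42377) also studies dependence between folds. These works concern validation estimators, whereas Theorem 1(b) covers all estimators.

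**Inestimability.** The closest lower bounds are those of Gastpar et al. (2023, 2024). They show that the risk of certain learners cannot be estimated to constant accuracy, using linear functions over finite fields among other examples. Our locks rest on the same kind of linear-algebraic ambiguity. They extend it to all possible cell counts and to overlapping groups of cells, which yields matching rates. Luo and Barber (2024) prove limits for black-box tests of an algorithm's expected risk, a different target.

**Tools.** The locks are Shamir's (1979) scheme. The decomposition in Appendix A.1 is the Hoeffding decomposition (see Efron and Stein, 1981). The second-moment identity in Lemma 1 is the standard isometry for Poisson–Skorokhod integrals. The convexity step in Theorem 2(a) follows Janson (2004), and the matrix in Theorem 2(b) is the unique-disjointness matrix (de Wolf, 2003). Program (2) is a quadratic analogue of entropy over a convex corner (Csiszár et al., 1990).
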